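# When Does DBRS Keep a Cluster in One Piece? Density Thresholds for Uniform Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** DBRS saves region queries by never querying a point that is already clustered, and as a result it can split a cluster that DBSCAN keeps whole. We determine how dense a cluster must be to prevent this. Our data are a uniform Poisson sample of expected size $n\to\infty$ on a $d$-dimensional torus, with $\mu$ expected points per neighborhood and with *MinPts* small enough that all points are core points. For fixed $d\ge2$, DBSCAN is known to have its threshold at $\mu=\log n$. We prove that DBRS has a sharp threshold at $\mu=c_d\log n$, and we find the exponent of the number of fragments between the two thresholds. In the plane, we obtain the constant in closed form, $c_2=27.517\ldots$, by solving an extremal problem for disks. For all $d\ge2$, $c_d$ is greater than 1 and bounded by an absolute constant. For $d=1$, the threshold has order $\sqrt n$. Finally, for $d\ge2$, neither $o(\log n)$ repeated runs nor additional queries at a random $o(1)$ fraction of the points lower the threshold, but a targeted repair restores the threshold of DBSCAN at negligible cost.

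## 1. Introduction

A ***region query*** returns the points of a dataset that lie within distance *Eps* of a given point. DBSCAN [2] makes one query for every point. The ***DBRS*** algorithm of Wang and Hamilton [1] queries only randomly chosen unclassified points, and it merges neighborhoods that have a point in common.

At the end of their paper, Wang and Hamilton give a small example in which DBRS classifies every point before it has joined the two halves of a cluster. They report that this was rare in their experiments, and they suggest extra random queries as a remedy. We ask when it stops happening. *How dense must a featureless cluster be for DBRS to return it in one piece?*

We answer this question for uniform random data on a torus, when all points are core points. Let $n$ be the expected number of points, and let $\mu$ be the expected number in a neighborhood. The answer has four parts.

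First, in the plane, the threshold is $\mu=(27.517\ldots)\log n$, as compared with $\log n$ for DBSCAN. For example, at twice the density that DBSCAN needs, DBRS returns $n^{0.927\ldots+o(1)}$ clusters. To isolate a point from DBSCAN, a whole disk must be empty. To isolate a neighborhood from DBRS, it is enough that twelve other queried disks fit closely around it and that the thin gaps and overlaps along its rim are empty. We prove that no arrangement needs less empty area.

Secondly, a sharp threshold exists in every fixed dimension $d\ge2$. It is strictly higher than the threshold of DBSCAN, by a factor that is bounded independently of $d$.

Thirdly, dimension one is exceptional. There DBSCAN needs $\mu$ of order $\log n$, whereas DBRS needs $\mu$ of order $\sqrt n$. This is the limiting case of the long, thin clusters that motivate DBRS.

Fourthly, for $d\ge2$, blind repair does not lower the threshold while it uses only a vanishing fraction of the queries of DBSCAN. Querying just the points outside the largest cluster lowers it all the way to $\log n$.

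Section 2 reviews earlier work. Section 3 defines the model and reduces the threshold to a geometric constant. Section 4 compares the two algorithms in the plane, in higher dimensions, and on a line. Section 5 analyzes repairs, and Section 6 concludes. The probabilistic proof for $d\ge2$ is in the Appendix.

## 2. Related Work

### 2.1 Clustering with Fewer Queries

*Sampling methods* speed up DBSCAN by examining part of the neighborhood graph. DBSCAN++ [4] computes densities at a subset of the points, and SNG-DBSCAN [5] tests a random subset of the pairs. Both have sufficient conditions for statistical recovery. These conditions do not apply to DBRS, whose queried points are never neighbors of each other. We know of no earlier probabilistic analysis of splitting by DBRS.

*Independent set methods* choose their centers as DBRS does. When all points are core points, the queried points form a random greedy maximal independent set. The same process is known as random sequential adsorption [6], and it underlies the Pivot algorithm [7], which does no merging. DBRS returns one cluster exactly when this set is a weakly connected dominating set, a structure studied for wireless networks [8]. Du et al. [9] construct a weakly connected maximal independent set deliberately. Our question is whether a random one has this property.

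### 2.2 Connectivity and Arrangements of Disks

Our baseline is the connectivity theorem of Penrose [3, Theorem 13.2]. On a torus of fixed dimension $d\ge2$, with $\mu=c\log n$, the neighborhood graph of uniform points is connected with high probability if $c>1$ and disconnected with high probability if $c<1$.

Thresholds are also known when each vertex keeps a few random edges [10] and when edges are kept independently [11]. The closest work in method is that of Balister, Bollobás, Sarkar, and Walters [12]. They prove that a critical constant exists for the nearest-neighbor graph by reducing disconnection to local events. We follow that general strategy, and we use a grid argument with good rows and columns, like the one in [11].

Our extremal problem resembles relaxed disk packing [13], in which the area covered exactly once is maximized over lattices. In our problem, the disks have two colors, only overlaps between different colors are charged, and the arrangement is arbitrary.

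## 3. The Splitting Threshold of DBRS

### 3.1 Basic Concepts

We scale distances so that $Eps=1$. Balls are closed, $v_d$ is the volume of the unit ball, logarithms are natural, and $y_+=\max(y,0)$. An event holds ***with high probability (whp)*** if its probability tends to 1 as $n\to\infty$.

**Definition 1** A ***uniform cluster*** is a Poisson process of intensity $\nu$ on the torus $(\mathbb R/L\mathbb Z)^d$, with Euclidean distance. We write $n=\nu L^d$ and $\mu=\nu v_d$.

As in [1, Section 4], all points have the same non-spatial property, so purity plays no role. Throughout, we assume the following.

**(C)** *MinPts* is such that whp every point is a core point.

For example, (C) holds if $MinPts=o(\log n)$ and $\mu\ge c\log n$ for a fixed $c>1$. The expected number of non-core points is then at most $n^{1-c+o(1)}$.

When all points are core points, DBRS can be described as follows. It scans the points in a uniformly random order, and it queries a point unless an earlier queried point lies within distance 1. We call the queried points ***centers***. Neighborhoods of centers are merged whenever they share a data point.

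**Definition 2** A ***configuration*** is a pair $(R,B)$ of disjoint finite subsets of $\mathbb R^d$, with $R\ne\emptyset$, such that any two points of $R\cup B$ are at distance at least 1. Their elements are the ***red*** and ***blue*** centers. We write $f(x)$ and $g(x)$ for the distances from $x$ to $R$ and to $B$, with $g=\infty$ if $B$ is empty.

**Definition 3** The ***seam*** of a configuration is
$$G=\{f\le1,\ g\le1\}\ \cup\ \{1<f\le2,\ g>1\}.$$
The ***seam constant*** $\kappa_d$ is the infimum of $\mathrm{vol}(G)/v_d$ over all configurations.

Suppose that the centers of one cluster are red and the other centers are blue. A data point in the first part of the seam would cause a merge, and a data point in the second part would still be unclassified. Thus, the seam contains no data point when DBRS stops.

### 3.2 The Threshold Theorem

**Theorem 1** Fix $d\ge2$ and $c>1$. Let DBRS return $K$ clusters on a uniform cluster with $\mu=c\log n$ that satisfies (C). The following hold whp.

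1. If $c\kappa_d>1$, then $K=1$.
2. If $c\kappa_d<1$, then $K=n^{1-c\kappa_d+o(1)}$.
3. The clusters other than the largest have diameters bounded in terms of $c$ and $d$. Together they contain at most $n^{1-c\kappa_d+o(1)}$ points.

The proof is given in the Appendix. In outline, every boundary between clusters forces an empty region nearby. Such regions are too rare to surround anything large, so each fragment has a bounded empty seam. Conversely, any prescribed configuration is approximated by the first points scanned in a window with constant probability.

The threshold constant is therefore $c_d=1/\kappa_d$. We estimate it in the next section.

## 4. Theoretical Comparison of DBRS and DBSCAN

The proofs in this section do not use Theorem 1.

### 4.1 Comparison in the Plane

We measure the seam along rays from a red center. Each blue disk can reduce the seam only along some of these rays, and we first bound the total reduction.

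**Definition 4** Let a blue center lie at distance $s\ge1.8$ from a red center. Consider the ray from the red center at angle $\theta$ to the blue center. Let $\rho(\theta)$ be the distance at which it enters the blue unit disk, or $\infty$ if it misses the disk. For $0<\lambda\le0.06$, the ***saving*** of the blue center is
$$w(\theta)=\left(\lambda-\tfrac12\left|\rho(\theta)^2-1\right|\right)_+ .$$

By the power of a point, a ray that enters the disk at distance $\rho$ leaves it at distance
$$(s^2-1)/\rho\ \ge\ \sqrt{s^2-1}\ >\ 1.4. \tag{1}$$

**Lemma 1** Let $t=\sqrt{1+2\lambda}$, and let $s(\lambda)^2$ be the positive root of
$$P(x)=-3x^2+(12-4\lambda)x+4\lambda^2 .$$
Define acute angles by $2\cos\varphi=s(\lambda)$ and $\sin\psi=t\sin\beta=2\sin\varphi$. For every $s\ge1.8$,
$$\int_{-\pi}^{\pi} w(\theta)\,d\theta\ \le\ m(\lambda):=t^2\beta+\psi-4\varphi .$$
For $s=s(\lambda)$, equality holds, and $w(\theta)>0$ exactly when $|\theta|<\beta$.

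**Proof:** Let $A(u,s)$ be the area of the intersection of the blue disk with the disk of radius $u$ about the red center. By (1), $A(u,s)=\frac12\int(u^2-\rho^2)_+\,d\theta$ for $u\le t$. Apply the identity $(\lambda-|y|)_+=(y+\lambda)_+-2y_++(y-\lambda)_+$ with $y=(1-\rho^2)/2$. The integral of $w$ becomes
$$M(s)=A(t,s)-2A(1,s)+A\left(\sqrt{1-2\lambda},\,s\right).$$

The derivative $\partial A/\partial s$ is minus the length of the common chord. This length is $q(s^2+1-u^2)/s$, where $q(y)=\sqrt{(4s^2-y^2)_+}$. Hence
$$sM'(s)=2q(s^2)-q(s^2-2\lambda)-q(s^2+2\lambda).$$

Put $s_1=1+\sqrt{1-2\lambda}$. There are three ranges.

- For $s\le s_1$, all three arguments lie in $[0,2s]$, where $q$ is strictly concave. So $M'>0$.
- For $s_1\le s\le2$, the last term vanishes. So $M'$ has the sign of $4q(s^2)^2-q(s^2-2\lambda)^2=P(s^2)$.
- For $s\ge2$, the first term vanishes. So $M'\le0$.

Since $P(4)<0$, the maximum is at $s(\lambda)$, and $s_1<s(\lambda)<2$.

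At this distance, the third area is zero. The chord for $u=1$ has length $2\sin\varphi$, and the chord for $u=t$ is twice as long. The longer chord subtends half-angles $\beta$ and $\psi$ at the red and blue centers. Therefore,
$$A(t,s)=t^2\beta+\psi-2s\sin\varphi,\qquad A(1,s)=2\varphi-s\sin\varphi,$$
and $M=m(\lambda)$. Finally, $\rho\ge s-1>\sqrt{1-2\lambda}$, so $w>0$ exactly when $\rho<t$, that is, when $|\theta|<\beta$. ♦

We use two values of $\lambda$. The first is chosen to make $\beta=\pi/12$. Define
$$\varphi_0=\arctan\frac{3}{8+4\sqrt3+\sqrt{19+16\sqrt3}},\qquad \psi_0=\arcsin(2\sin\varphi_0), \tag{2}$$
and let $t_0=2\sin\varphi_0/\sin(\pi/12)$ and $\lambda_0=(t_0^2-1)/2$.

We check that these are the angles of Lemma 1. With $\sigma=\cot(\pi/12)=2+\sqrt3$, the number $T=\tan\varphi_0$ is the smaller root of $(4\sigma^2+3)T^2-8\sigma T+3=0$. Thus, $2-2\sigma T=\sqrt{1-3T^2}$. Multiplying by $\cos\varphi_0$ gives
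$$2\cos\varphi_0=t_0\cos(\pi/12)+\cos\psi_0 .$$
So circles of radii $t_0$ and 1 whose centers are $2\cos\varphi_0$ apart have a common chord of length $4\sin\varphi_0$. This says that $P(4\cos^2\varphi_0)=0$ for $\lambda=\lambda_0$, as required.

The second value is $\lambda_1=0.0155$. Table 1 evaluates the formulas of Lemma 1 at both values.

| | $\lambda$ | $t$ | $s(\lambda)$ | $\varphi$ | $\psi$ | $\beta$ | $m(\lambda)$ |
|---|---|---|---|---|---|---|---|
| $\lambda_0$ | 0.056765 | 1.055239 | 1.981264 | 0.136986 | 0.276631 | $\pi/12$ | 0.020208 |
| $\lambda_1$ | 0.0155 | 1.015382 | 1.994847 | 0.071801 | 0.143976 | 0.141780 | 0.002946 |

Table 1. Values in Lemma 1, Rounded to Six Places

**Definition 5** Fix a red center $r$. A blue center is ***near*** if it is within distance $1+t_0$ of $r$. A direction $\theta$, with unit vector $e_\theta$, is ***free*** if $r$ is the unique nearest red center of $r+ue_\theta$ for all $0\le u\le t_0$. Its ***cost*** is
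$$h(\theta)=\int_0^{t_0}\mathbf 1_G(r+ue_\theta)\,u\,du .$$

We write $w_b(\theta)$ for the saving of the blue center $b$ in direction $\theta$. For $\lambda\le\lambda_0$, only near centers have nonzero savings.

**Lemma 2** Suppose that every blue center is at distance at least 1.8 from $r$, and let $0<\lambda\le\lambda_0$.

1. The directions of two near centers differ by more than $0.491$, so there are at most 12 near centers. Each saving vanishes at angles of $0.491$ or more from the direction of its center.
2. For every free direction, $h(\theta)\ge\lambda-\sum_b w_b(\theta)$.
3. For every arc $\Theta$ of free directions, $\int_\Theta h\ge0.0155\,|\Theta|-0.006$.

**Proof:** (1) For near centers at distances $s$ and $s'$, the cosine of the angle between them is at most $(s^2+s'^2-1)/(2ss')$. This expression is convex in each variable, so its maximum on $[1.8,\,2.0553]^2$ is at a corner. The corner values are less than $0.8458$, $0.8737$, and $0.8817$, whereas $\cos0.491=0.88186\ldots$. Also, $13\cdot0.491>2\pi$.

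If $w_b>0$ on a ray, then by (1) the point of the ray at distance $t_0$ lies in the disk about $b$. The cosine of the angle between the ray and $b$ is then at least $(s^2+2\lambda_0)/(2t_0s)$. This increases with $s$ and exceeds $0.8827$ at $s=1.8$.

(2) Let $\rho$ be the first distance at which the ray enters any blue disk. If $\rho\ge1$, the ray lies in the seam between distances 1 and $\min(\rho,t_0)$. If $\rho<1$, then by (1) it lies in the seam between $\rho$ and 1. In both cases,
$$h\ \ge\ \min\left(\lambda,\tfrac12|\rho^2-1|\right)\ \ge\ \lambda-\sum_b w_b .$$

(3) Cut $\Theta$ at the directions of the near centers. Each saving is symmetric about its own direction. By part (1), a piece $I$ receives contributions from at most two halves of savings, one from each side. Part (2) and Lemma 1 give
$$\int_I h\ \ge\ \lambda|I|-m(\lambda).$$

If both ends of $I$ are directions of near centers, then $|I|>0.491$, and we take $\lambda=\lambda_0$. Since $m(\lambda_0)<0.02021<0.491(\lambda_0-\lambda_1)$, the integral is at least $\lambda_1|I|$. There are at most two other pieces. For these we take $\lambda=\lambda_1$ and use $m(\lambda_1)<0.003$. ♦

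**Theorem 2** With the angles in (2), the smallest area of a seam in the plane is
$$a_0=48\varphi_0-12\psi_0-\pi=0.11416\ldots$$
It is attained by one red center and a regular 12-gon of blue centers at distance $2\cos\varphi_0$ from it. Consequently, $c_2=\pi/a_0=27.517\ldots$.

**Proof:** By the formula for $m$, we have $a_0=2\pi\lambda_0-12m(\lambda_0)$. We prove the lower bound in three cases and then show that it is attained.

(1) *Some red and blue centers are less than 1.8 apart.* The intersection of their disks lies in the seam. Its area is at least $2\arccos0.9-1.8\sqrt{0.19}>0.117$. In the other two cases, we assume that there is no such pair.

(2) *There is one red center.* All directions are free. Lemma 1 and the first two parts of Lemma 2 give an area of at least $2\pi\lambda_0-12m(\lambda_0)=a_0$.

(3) *There are several red centers.* Their convex hull, which may be a segment, has $j\ge2$ vertices. At a vertex $r$, the unit vectors $e$ with $e\cdot(r'-r)\le0$ for all $r'\in R$ form an arc of length $\omega_r$. These lengths sum to $2\pi$.

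Extend each arc by $0.49$ at both ends. For $e$ in the extended arc, $r'\in R\setminus\{r\}$, and $0\le u\le t_0$,
$$2u\,e\cdot(r'-r)\ \le\ 2t_0\sin(0.49)\,|r'-r|\ <\ |r'-r|^2,$$
because $2t_0\sin0.49<0.994$ and $|r'-r|\ge1$. Thus, the extended arcs are free. In particular, the sectors of radius $t_0$ that they span at different vertices are disjoint. By Lemma 2(3), the area of the seam is at least
$$\sum_r\big(0.0155(\omega_r+0.98)-0.006\big)=0.0155\cdot2\pi+0.00919\,j\ >\ 0.1157 .$$

(4) *The bound is attained.* The 12-gon has side $4\cos\varphi_0\sin(\pi/12)>1.02$, so it gives a configuration. Every ray from the red center is within angle $\beta=\pi/12$ of some blue center $b$. It enters the disk of $b$ at a distance $\rho\le t_0$, and it enters no other blue disk before $t_0$. It leaves the disk of $b$ at distance $(s(\lambda_0)^2-1)/\rho>2$.

The seam on this ray is therefore just the segment between distances 1 and $\rho$. Its cost is $\frac12|\rho^2-1|=\lambda_0-w_b$. By the equality case of Lemma 1, the total area is $2\pi\lambda_0-12m(\lambda_0)$. ♦

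### 4.2 Comparison in Higher Dimensions

In high dimensions, exponentially many blue balls can be fitted around a red ball. One might expect the seam to become a vanishing fraction of a ball. The next theorem shows that it does not. We have not optimized the constant.

**Theorem 3** For every $d\ge2$, we have $2^{-35}\le\kappa_d<1$.

**Proof:** For the upper bound, take $R=\{0\}$. While some point with $1<|x|\le2$ is outside all blue balls, add a blue center there. This process stops, because the centers are separated. The final seam lies in the red ball and misses a neighborhood of the origin. So $\kappa_d<1$.

For the lower bound, take a configuration with $\mathrm{vol}(G)\le v_d/2$. Add to $B$ a maximal subset of $\{f>2,\ g>1\}$ with mutual distances greater than 1. The set $B$ is now infinite but locally finite, and the seam has not grown. Moreover, every point with $f>1$ and $g>1$ now belongs to the seam.

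The set $V=\{f\le g\}$ is bounded, and it is the union of the red Voronoi cells. It contains $\{f\le1\}\setminus G$, so its volume is at least $v_d/2$. By the isoperimetric inequality, its surface area $S$ satisfies
$$S\ \ge\ d\,v_d^{1/d}\,\mathrm{vol}(V)^{1-1/d}\ \ge\ d\,v_d/2 .$$

The boundary of $V$ consists of finitely many convex facets $F$, each shared by the cells of a red center $r$ and a blue center $b$. Put $\tau=2^{-30}$ and $a=2^{-13}$. Call a boundary point $x$ *tight* if $|f(x)-1|<\tau/d$. We show that at most half of the boundary is tight, and that the rest produces a large seam.

(1) *The tight part of one facet.* Let $z$ be the point of $F$ nearest to $r$. If a unit vector $e$ points from $z$ into $F$, then $(z-r)\cdot e\ge0$, and along $F$,
$$f(z+ue)^2=f(z)^2+2u\,(z-r)\cdot e+u^2 .$$
The tight points on this ray therefore form an interval, whose ends $u_1\le u_2$ satisfy $u_2^2-u_1^2\le4\tau/d$. If $u_2>a$, then
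$$1-(u_1/u_2)^{d-1}\ \le\ d\,(1-u_1^2/u_2^2)\ \le\ 4\tau/a^2=1/4 .$$
Integrating in polar coordinates about $z$, the tight part of $F$ has area at most $\mathrm{area}(F)/4+v_{d-1}a^{d-1}$.

(2) *The number of facets.* Suppose that $N$ facets contain tight points. Each of them has $|r-b|<3$. For every $y$ orthogonal to $b-r$ with $|y|<1/2$, the segment from $r+y$ to $b+y$ starts inside $V$ and ends outside it. Hence the cylinder formed by these segments contains boundary area at least $v_{d-1}2^{1-d}$.

A point of this cylinder is within distance $3.5$ of both $r$ and $b$. By volume, at most $8^d$ centers lie within $3.5$ of any point. Each point is therefore in at most $64^d/4$ cylinders, and $Nv_{d-1}2^{1-d}\le64^dS/4$. Since $d\ge2$,
$$Nv_{d-1}a^{d-1}\ \le\ 16\,(128a)^{d-1}S\ \le\ S/4 .$$
Together with part (1), this shows that the points that are not tight have area at least $S/2$.

(3) *The volume of the seam.* Suppose that $x\in F$ is not tight. Let $y=r+u(x-r)$, where $1-\tau/(2d)\le u\le1$. Then $y$ is in the cell of $r$, and
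$$u f(x)=f(y)\le g(y)\le(2-u)f(x).$$
If $f(x)\ge1+\tau/d$, both $f(y)$ and $g(y)$ exceed 1. If $f(x)\le1-\tau/d$, both are less than 1. In either case, $y\in G$.

The pyramids with apex $r$ and base $F$ have disjoint interiors and heights at least $1/2$. Therefore,
$$\mathrm{vol}(G)\ \ge\ \frac S2\cdot\frac12\cdot\frac{1-(1-\tau/(2d))^d}{d}\ \ge\ \frac{S\tau}{16d}\ \ge\ 2^{-35}v_d .$$
♦

### 4.3 Comparison on a Line

For $d=1$, the configuration $R=\{0\}$, $B=\{-2,2\}$ has a seam of length zero. The threshold then has a different order. For comparison, DBSCAN returns one cluster whp when $\mu\ge3\log n$ and (C) holds, because the expected number of gaps longer than 1 is $ne^{-\mu/2}$.

**Theorem 4** Let $d=1$, $L\ge5$, and $\mu\ge3\log n$, and assume (C). If $\mu/\sqrt n\to\infty$, then DBRS returns one cluster whp. If $\mu/\sqrt n\to0$, then the number $K$ of clusters has order $n/\mu^2$, in the sense that $K\mu^2/n$ and its reciprocal are bounded in probability.

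**Proof:** By (C), we may take $MinPts=1$. Here $\mu=2\nu$. Call the gap between consecutive data points a *break* if no queried interval contains it. The number of clusters equals the number of breaks, or 1 if there is none.

(1) *Upper bound.* Suppose that $[u,v]$ is a break of length $\Delta<1$. There is no center in $[v-1,u+1]$. So $u$ is covered by a center $z\in[u-1,v-1)$, and $z$ is the only center in $[v-2,v-1)$. No other center can cover a data point of $[v-1,u]$, so $z$ is scanned before all such points.

It follows that the first data point scanned in $[u-1,u)$ lies in $[u-1,v-1)$. Given $u$ and $v$, this has probability at most $\Delta$. The symmetric event on $(v,v+1]$ is also necessary, and it is independent of the first. Thus, a gap of any length $\Delta$ is a break with probability at most $\Delta^2$.

The gap after a data point is dominated by an exponential variable of rate $\nu$. The expected number of breaks is therefore at most $2n/\nu^2=8n/\mu^2$. Markov's inequality gives both upper bounds.

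(2) *Lower bound.* Generate the scanning order by independent uniform marks in $[0,1]$. Call a point *early* if its mark is at most $1/\nu$. The early points form a Poisson process of intensity 1, independent of the other points.

With probability $e^{-5}/\nu$, the window $[0,5]$ contains exactly two early points $x$ and $y$, with $x\in[1,2]$ and $2-1/\nu\le y-x\le2$. Given these points, $[y-1,x+1]$ is empty with probability at least $e^{-1}$. In that case, $x$ and $y$ are centers, and there is no center between them. The gap containing $[y-1,x+1]$ is then a break.

These events are independent in disjoint windows. So the number of breaks dominates a binomial variable with parameters $\lfloor L/5\rfloor$ and $e^{-6}/\nu$. Its mean has order $n/\mu^2$, and it is concentrated when this tends to infinity. ♦

## 5. Evaluation of Repair Strategies

We consider two ways to spend more queries. In both, any queried neighborhoods that share a point are merged.

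**Definition 6** A ***blind repair*** with parameters $k\ge1$ and $p$ runs DBRS independently $k$ times. It also draws a sample that contains each point independently with probability $p$, and it queries any subset of this sample. The ***targeted repair*** runs DBRS once and then queries every point outside the largest cluster.

The sample models the extra random queries suggested in [1]. Allowing a subset covers rules that retain only sampled points near the edge of a cluster.

**Theorem 5** Under the assumptions of Theorem 1, the following hold.

1. If $k=o(\log n)$ and $p=o(1)$, then parts 1 and 2 of Theorem 1 remain true after a blind repair.
2. Whp, the targeted repair returns the single cluster found by DBSCAN, using at most $n^{1-c\kappa_d+o(1)}$ additional queries.

**Proof:** (1) Additional queries can only merge the clusters of the first run, so the upper bounds remain true. The lower bound is proved for blind repairs in Lemma A4.

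(2) If two points are within distance 1, then either both are in the largest cluster or one of them is queried by the repair. The result is therefore the set of components of the neighborhood graph. This graph is connected whp by the theorem quoted in Section 2.2. The number of queries is bounded by Theorem 1(3). ♦

One run of DBRS makes $O(L^d)=O(n/\log n)$ queries, because its centers are separated. Since $\kappa_d>0$, the targeted repair adds a negligible amount to this bound.

## 6. Conclusion

On uniform data in which all points are core points, skipping clustered points raises the density needed to keep a cluster whole. The factor is $27.517\ldots$ in the plane, and it is bounded by an absolute constant in all higher dimensions. On a line, the required neighborhood size rises from order $\log n$ to order $\sqrt n$.

These results are asymptotic. The factor $n^{o(1)}$ in Theorem 1 may be small for practical $n$, so they do not conflict with the rarity of splitting observed in [1]. The torus also has no boundary, and corners or narrow necks may permit smaller seams. Finally, the exact values of $c_d$ for $d\ge3$ remain open, as does the question of whether $c_2$ is the largest of these constants.

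## Appendix

Here we prove Theorem 1. The numbers $d\ge2$ and $c>1$ are fixed, and $\nu=(c/v_d)\log n$. By (C), we may take $MinPts=1$. Since $L\to\infty$, regions of bounded size in the torus can be identified with subsets of $\mathbb R^d$. A set is *empty* if it contains no data point.

**Lemma A1** Fix a cube $W$, an integer $j$, and numbers $v>\varepsilon>0$. Consider the subsets of $W$ that have volume at least $v$ and are formed from at most $j$ balls of radius at most 2 by unions, intersections, and differences. There is an event of probability $O(e^{-\nu(v-\varepsilon)})$, determined by the data in $W$, that occurs whenever one of these sets is empty.

**Proof:** Divide $W$ into equal cubes, so small that those meeting any $j$ spheres of radius at most 2 have total volume at most $\varepsilon$. Every set in question contains a union of small cubes of volume at least $v-\varepsilon$. The number of such unions does not depend on $\nu$. Each is empty with probability at most $e^{-\nu(v-\varepsilon)}$. ♦

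**Lemma A2** There is $\eta>0$, depending only on $d$, with the following property. For any configuration and any point $x$ with $f(x)=g(x)$, the set
$$Z=\{f\le1,\ g\le1\}\cup\{f>1,\ g>1\}$$
has volume at least $\eta$ in the unit ball about $x$.

**Proof:** Take $x=0$. If $f(0)>3/2$, then $Z$ contains the ball of radius $1/2$. Otherwise, discard the centers at distance greater than 2, which do not affect $Z$ in the unit ball. The remaining configurations with $f(0)=g(0)\le3/2$ form a compact family, on which the volume is continuous. It suffices to prove that the volume is positive.

Let $r$ and $b$ be nearest red and blue centers of the origin. Then $f<g$ at $r/2$, and $f>g$ at $b/2$. The set $\{f=g=1\}$ lies in finitely many intersections of two distinct unit spheres. These have dimension at most $d-2$, so a path in the open unit ball joins $r/2$ to $b/2$ while avoiding $\{f=g=1\}$. At some point of the path, $f=g\ne1$. This is an interior point of $Z$. ♦

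**Lemma A3** Whp, all clusters except one have bounded diameter, and together they contain at most $n^{1-c\kappa_d+o(1)}$ points.

**Proof:** Divide the torus into cubical *cells* of side $L/\lceil L\rceil$. For large $n$, there are at most $n$ cells. A *tie* is a location with nearest centers in two different clusters. A cell is *dirty* if it is within distance 1 of a tie.

(1) *Dirty cells are sparse.* At a tie, color one of the two clusters red and all other clusters blue. The set $Z$ of Lemma A2 is empty, because every data point is classified and no data point belongs to two clusters. Only boundedly many centers affect $Z$ within distance 1 of the tie.

Apply Lemma A1 with $v=\eta$ and $\varepsilon=\eta/2$. A cell can be dirty only if an event of probability at most $n^{-\xi}$ occurs, for a constant $\xi>0$. This event depends only on the data in the concentric cube of side 5. Each such cube meets at most $J$ of these cubes, including itself, where $J$ depends only on $d$.

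Fix an integer $H\ge2J/\xi$. A *block* is a cube with $3H$ cells on each side. Among any $H$ cells, at least $H/J$ have disjoint surrounding cubes, and their events are independent. A given block therefore has $H$ or more dirty cells with probability $O(n^{-2})$. Whp, every block has fewer than $H$ dirty cells, and we assume this from now on.

(2) *There is one main cluster.* A *layer* of a block is the set of its cells with one coordinate fixed. It is *clean* if it has no dirty cell. The locations within distance 1 of a clean layer form a connected set without ties. Their nearest centers therefore belong to a single cluster, which we call the *owner* of the layer.

Clean layers that meet have the same owner. In each direction, more than $2H$ of the $3H$ layers of a block are clean, and layers in different directions meet. Since $d\ge2$, all clean layers of a block have one owner.

If a block is shifted by one cell, then in any other direction some layer position is clean in both blocks. The two blocks thus have the same owner. Hence one cluster owns all clean layers. We call it the *main cluster*.

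(3) *The other clusters are bounded.* Take a center outside the main cluster, and a block that has this center in its middle third in every coordinate. In each direction, there is a clean layer among the first $H$ layers and another among the last $H$. These $2d$ layers enclose the center.

Two centers whose neighborhoods share a point are at distance at most 2. If the segment between them meets a clean layer, then one of them is within distance 1 of that layer, so both belong to the main cluster. Therefore, all centers of the chosen cluster lie in the block.

(4) *The other clusters are few.* Color the centers of such a cluster red, and color the other centers within distance 3 of them blue. The seam is empty, and it has volume at least $\kappa_dv_d$. It is formed from boundedly many balls in a bounded cube about the block.

By Lemma A1, with $\varepsilon$ arbitrarily small, such a seam exists for a given block with probability at most $n^{-c\kappa_d+o(1)}$. A block contains boundedly many centers. By Markov's inequality, whp there are at most $n^{1-c\kappa_d+o(1)}$ clusters other than the main one. Whp every cell contains $O(\log n)$ data points, so the same bound holds for their total size. ♦

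**Lemma A4** Suppose that $c\kappa_d<1$, $k=o(\log n)$, and $p=o(1)$. Whp, a blind repair leaves at least $n^{1-c\kappa_d-o(1)}$ clusters.

**Proof:** Fix $\varepsilon>0$, and choose a configuration with $N$ centers whose seam has volume less than $(\kappa_d+\varepsilon)v_d$. The volume is continuous in the centers. After a slight dilation of the set of centers, we may assume that their mutual distances exceed 1. Put
$$G_\delta=\{f\le1+\delta,\ g\le1+\delta\}\ \cup\ \{1-\delta\le f\le2+2\delta,\ g\ge1-\delta\}.$$

As $\delta\to0$, the volume of $G_\delta$ tends to that of the seam. Fix $0<\delta<1/2$ such that this volume is less than $(\kappa_d+\varepsilon)v_d$ and the mutual distances exceed $1+2\delta$. The balls of radius $\delta$ about the centers are called *targets*. They are disjoint from $G_\delta$. Let $W$ be a cube containing all locations within distance 4 of the configuration.

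Call a translate of $W$ *successful* if the following hold for the translated configuration.

- (a) The set $G_\delta$ is empty.
- (b) Each target has at least $\nu v_d\delta^d/2$ points, and $W\setminus G_\delta$ has at most $2\nu\,\mathrm{vol}(W)$ points.
- (c) In each run, the first $N$ points scanned in $W$ lie one in each target.
- (d) The additional sample contains no point of $W$.

Event (a) has probability at least $n^{-c(\kappa_d+\varepsilon)}$. Event (b) is independent of (a) and holds whp. Given data satisfying both, the probability of (c) and (d) is at least
$$\left(\frac{v_d\delta^d}{4\,\mathrm{vol}(W)}\right)^{Nk}(1-p)^{2\nu\,\mathrm{vol}(W)}=n^{-o(1)} .$$

The torus contains $n^{1-o(1)}$ disjoint translates of $W$, and their successes are independent. If $\varepsilon$ is small enough that $c(\kappa_d+\varepsilon)<1$, then whp at least $n^{1-c(\kappa_d+\varepsilon)-o(1)}$ of them are successful.

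It remains to find a cluster in each successful translate. Let $Y$ be the set of its data points with $f\le1+\delta$. In every run, the $N$ points in (c) are queried, because they are more than 1 apart and their neighborhoods lie in $W$. We consider all possible queries.

- The neighborhood of a point in a red target is contained in $Y$.
- The neighborhood of a point in a blue target lies in $\{g\le1+\delta\}$. By (a), it misses $Y$.
- In a given run, any data point with $f\le2+2\delta$ other than the first $N$ has $f<1-\delta$ or $g<1-\delta$, by (a). It is covered by one of the first $N$ points and is not queried. By (d), it is not in the sample either.
- The neighborhood of a point with $f>2+2\delta$ misses $Y$.

Thus, every queried neighborhood is contained in $Y$ or disjoint from $Y$. So $Y$ is a nonempty union of clusters inside this translate. Since $\varepsilon$ can be arbitrarily small, the lemma follows. ♦

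**Proof of Theorem 1:** By Theorem 3, $\kappa_d>0$. The main cluster of Lemma A3 therefore contains all but $o(n)$ points and is the largest cluster. This proves part 3 and the upper bound in part 2. If $c\kappa_d>1$, the bound of Lemma A3 is less than 1 for large $n$, which proves part 1. The lower bound in part 2 is Lemma A4 with $k=1$ and $p=0$. ♦
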